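\documentclass[a4paper,leqno]{llncs}
\usepackage[british]{babel}
\usepackage{amsmath,amssymb,enumerate}

\newcommand{\I}{\mathcal{I}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\KmNot}{\ensuremath{\mathrm{K}_m(\neg)}}
\newcommand{\scope}{\mathop{\mathsf{sc}}}
\newcommand{\seq}[1]{\overline{#1}}
\newcommand{\res}{{\upharpoonright}}
\newcommand{\pr}[1]{\mathit{#1}}
\newenvironment{restated}[1]
  {\par\medskip\noindent\textbf{#1.}\ \itshape\ignorespaces}{\par}

\begin{document}

\title{An Exact Condition for Rule Refinement in Descending Tableau Calculi}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Rule refinement lowers the branching of a tableau rule by turning conclusions
into premises. Tishkovsky and Schmidt gave an atomic condition sufficient for
refinement to preserve constructive completeness. We give a necessary and
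sufficient condition for \emph{descending} calculi, a class that admits
non-atomic refinements. Such a calculus is constructively complete, for
arbitrary sets of literals as inputs, if and only if one first-order sentence
computed from it is valid. The condition is decidable for two-variable calculi.
Once a single non-descending rule is allowed, no recursively enumerable
condition is exact.
\end{abstract}

\section{Introduction}

Tableau calculi can often be read off from the semantics of a logic. The tableau
synthesis framework of Schmidt and Tishkovsky~\cite{ST11} makes this systematic:
it turns a first-order specification of the semantics into a sound calculus in
which every open branch describes a model. This property is called constructive
completeness. Generated rules tend to branch more than hand-written ones, so the
framework provides \emph{rule refinement}, which trades a branch of a rule for
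an extra premise.

Refinement may destroy completeness. Two sufficient conditions for avoiding this
are known in the framework. The \emph{general} condition~\cite{ST11} ranges over
all branches and over expressions of every size, and has been verified by hand.
The \emph{atomic} condition of Tishkovsky and Schmidt~\cite{TS13,TS17} is
syntactic, but allows only unnegated atomic formulae as new premises.
In~\cite{TS13} the general condition is described as second-order, and the
problem is raised of finding conditions that a machine can verify.

In this paper we give a condition that is first-order and is necessary as well
as sufficient. It applies to finite calculi with sound rules that are
\emph{descending}. Roughly, this means that information which may be missing
from a branch is never passed from deeper subexpressions to shallower ones. The
class contains the generated calculi and their atomic refinements. The generated
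rules for connectives may also be refined arbitrarily, provided no negated
predicate constant becomes a premise. The results are these.
\begin{itemize}
\item If a descending calculus is not constructively complete, then it fails on
expressions of bounded height. Height two suffices for the refinements just
mentioned. Its constructive completeness is therefore equivalent to the validity
of a computable first-order sentence (Theorem~\ref{thm:main}).
\item A calculus is constructively complete exactly when it is complete under
every addition of atomically refined frame conditions in coherent form
(Theorem~\ref{thm:frames}). So a failure of the condition always reflects a
failure of ordinary completeness in some such extension.
\item The condition is decidable for two-variable descending calculi, and
undecidable for descending calculi in general. With one non-descending rule,
constructive completeness becomes $\Pi^0_2$-complete
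(Theorem~\ref{thm:complexity}).
\end{itemize}
We assume function-free specifications and infinitely many atoms of each sort,
and we admit any set of ground literals as an input. Sufficiency then holds in
particular for the formula inputs of~\cite{TS13}. Necessity refers to the larger
class of inputs.

Sections~\ref{sec:logics} and~\ref{sec:framework} fix the logics and the calculi,
and Section~\ref{sec:existing} reviews the known refinement conditions.
Section~\ref{sec:exact} presents the exact condition, which is applied in
Section~\ref{sec:using}. Frame conditions are the subject of
Section~\ref{sec:frames}, and decidability that of Section~\ref{sec:deciding}.
Section~\ref{sec:conclusion} discusses related work. Proofs are collected in the
Appendix.

\section{The logics considered}\label{sec:logics}

A language has finitely many \emph{sorts} and \emph{connectives}. Each sort has
an arity $n\geq1$ and a countably infinite set of \emph{atoms}.
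\emph{Expressions} are built from atoms by connectives. Finitely many atoms are
singled out as \emph{constants}. \emph{Patterns} are built by connectives from
constants and expression variables $p,q,r,\dots$. The root of an expression or
pattern has \emph{depth}~$0$, its arguments have depth~$1$, and so on.

The semantics is written in a first-order language with atomic formulae
$\nu(E,\seq t)$, read `$E$ holds of $\seq t$', and $P(\seq t)$. Here $P$ is one
of finitely many \emph{predicate constants}, which include equality~$\approx$.
We call these formulae and their negations \emph{literals on} $E$ and on $P$,
respectively. A \emph{specification} has two parts, neither of which uses
function symbols of the domain sort.
\begin{itemize}
\item Each connective $\sigma$ has a definition
$\nu(\sigma(\seq p),\seq x)\leftrightarrow\phi^\sigma(\seq p,\seq x)$, where
$\phi^\sigma$ is built from literals on the $p_i$ and on predicate constants.
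\item There are finitely many \emph{background axioms}. These are sentences
built from literals on expression variables, constants and predicate constants.
Expression variables are schematic and are not quantified.
\end{itemize}
A \emph{structure} $\I$ has a non-empty domain and interprets atoms and predicate
constants by relations, with $\approx$ as identity. The definitions then
determine a relation $E^\I$ for every expression~$E$.

Our running example, taken from~\cite{TS13}, is the modal logic \KmNot. It has a
unary sort of formulae with connectives $\neg p$, $p\vee q$ and $[r]p$, and a
binary sort of relations with the connective $\neg r$. The Boolean connectives
have their usual definitions, and
\[
\nu([r]p,x)\leftrightarrow\forall y\,(\nu(r,x,y)\to\nu(p,y)).
\]

\section{Tableau synthesis framework}\label{sec:framework}

We follow~\cite{ST11,TS13}, making explicit which rules share Skolem symbols and
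which expressions a derivation may use.

A \emph{rule} has the form $X_0/X_1\mid\dots\mid X_n$, where the \emph{numerator}
$X_0$ and the \emph{denominators} $X_1,\dots,X_n$ are finite sets of literals on
patterns and predicate constants. Their members are the \emph{premises} and the
\emph{conclusions}. Terms are built from domain variables and Skolem symbols. The
numerator may be empty, and for $n=0$ the rule closes the branch.

A \emph{calculus} is a finite set of rules partitioned into \emph{groups}. The
\emph{patterns of a group} are those on which it has literals, and we assume that
each of its expression variables occurs in one of them. Every Skolem symbol
belongs to one group and takes all expression variables of that group as
parameters. Thus each \emph{instance} $\gamma\theta$ of a group $\gamma$, where
$\theta$ replaces its expression variables by expressions, has Skolem functions
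of its own.

A group may have an \emph{anchor}, which is one of its patterns and contains all
its expression variables. Let $\prec$ be the least transitive relation that
includes the proper subexpression relation and has $F\theta\prec E\theta$
whenever $E$ is the anchor of a group and $F$ is another of its patterns. In the
spirit of condition (wd2) of~\cite{ST11}, we require $\prec$ to be well-founded.
The calculus is \emph{analytic} if all patterns of each anchored group are
subpatterns of the anchor. In that case $\prec$ is the proper subexpression
relation.

A \emph{scope} is a set of expressions that contains the constants and is closed
downwards under~$\prec$. We write $\scope(G_1,\dots,G_m)$ for the least scope
containing the~$G_i$, and $W_0$ for the least scope of all. An expression matches
an anchor in at most one way, so by K\"onig's lemma these scopes are finite and
computable. An instance of a group is \emph{active} in a scope $W$ if the
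instances of all its patterns lie in~$W$. A \emph{$W$-model} is a structure
satisfying all instances of the background axioms by members of~$W$. If these
axioms have no expression variables, this is simply a model of the
specification.

A group $\gamma$ is \emph{sound} if the following holds for each instance
$\gamma\theta$, where $U$ is the least scope in which it is active. In every
$U$-model, the Skolem functions of $\gamma\theta$ can be chosen as total
functions so that each of its rules is true when read as
$\forall\seq x\,(\bigwedge X_0\to\bigvee_{i\geq1}\bigwedge X_i)$.

The \emph{generated calculus} has two groups with anchor $\sigma(\seq p)$ for
each connective~$\sigma$. Each is a single rule, with premise
$\nu(\sigma(\seq p),\seq x)$ or $\neg\nu(\sigma(\seq p),\seq x)$. Its
denominators are obtained from $\phi^\sigma$ or $\neg\phi^\sigma$, respectively,
by Skolemising and putting the matrix into disjunctive normal form. In the same
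way, each background axiom gives a rule with empty numerator. This calculus is
analytic and its groups are sound.

An \emph{input} is a pair $(W,N)$, where $W$ is a scope and $N$ is a set of
ground literals on members of $W$ and on predicate constants. The terms of $N$
are built from individual constants and Skolem symbols, and there is at least
one. Normally $W$ is the least scope that fits~$N$. A tableau for $(W,N)$ starts
from $N$ and applies the instances active in~$W$, with domain variables ranging
over the terms occurring on the branch. Three rules are always present: closure
on complementary literals, $t\approx t$ for each term $t$ occurring on the
branch, and replacement of equals in literals. Tableaux are assumed to be fully
expanded.

An open branch $\B$ determines a structure $\I(\B)$. Its domain consists of the
terms occurring in $\B$ modulo the equations in~$\B$. An atom or predicate
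constant holds of a tuple exactly when the corresponding unnegated literal is
in~$\B$. A calculus is \emph{constructively complete} if, for every input $(W,N)$
and every open branch~$\B$, the structure $\I(\B)$ is a $W$-model in which all
literals of $\B$ are true. It is \emph{complete} if there is no open branch
whenever $N$ has no Skolem terms and is satisfiable in no $W$-model.

\section{Existing refinements}\label{sec:existing}

To \emph{move} the denominator $X_1$ of a rule $X_0/X_1\mid\dots\mid X_n$ is to
replace the rule, within its group, by the rules
\[
\frac{X_0\cup\{{\sim}\psi\}}{X_2\mid\dots\mid X_n}\qquad(\psi\in X_1),
\]
where ${\sim}\psi$ is the complement of~$\psi$. When several denominators are
moved, there is one new rule for each choice of one literal from each of them.
Soundness of the group is preserved.

The atomic condition of~\cite{TS13,TS17} asks that the moved literals be negated
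and that the expressions instantiating them be atoms. For instance, if all
relations are atoms, it justifies refining the generated box rule on the left to
the rule on the right.
\[
\frac{\nu([r]p,x)}{\neg\nu(r,x,y)\mid\nu(p,y)}
\qquad\qquad
(\Box)\ \frac{\nu([r]p,x)\quad\nu(r,x,y)}{\nu(p,y)}
\]
In \KmNot\ this refinement is not atomic, and it loses completeness. It is shown
in~\cite{TS13}, by an inductive verification of the general condition, that
completeness is restored by adding the rule
\[
([\neg])\ \frac{\nu([\neg r]p,x)}{\nu(r,x,y)\mid\nu(p,y)}.
\]

\section{Exact rule refinement condition}\label{sec:exact}

Atomic refinement works because the new premise is on the branch whenever it is
true in $\I(\B)$. We treat the literals expected to behave in this way as a
parameter.

The \emph{kind} of a literal is its sign together with its predicate constant or
the sort of its expression. Let $\E_0$ consist of the positive kinds of all
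predicate constants and of all sorts that contain only atoms. Fix a set of kinds
$\E\supseteq\E_0$. A literal in a rule is \emph{definite} if its kind is in $\E$
or it is an unnegated literal on a constant. A calculus is \emph{$\E$-complete}
if it is constructively complete and, for every input $(W,N)$, each open branch
$\B$ contains all literals over $W$ and the terms of $\B$ that have a kind in
$\E$ and are true in~$\I(\B)$.

For $\E_0$ the extra requirement holds by the definition of $\I(\B)$. Hence
\emph{$\E_0$-completeness is just constructive completeness}. We take $\E=\E_0$
unless another set is mentioned.

\begin{definition}
A calculus is \emph{descending of level $\ell$} with respect to $\E$ if it is
analytic or $\ell=0$, and each of its groups is sound and satisfies one of the
following.
\begin{enumerate}[\upshape(D1)]
\item All its premises are definite.
\item It has no patterns.
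\item It has an anchor $E$, and there is an $e\leq\ell$ with two properties.
Every non-definite premise is a literal on a pattern occurring in $E$ at depth at
most~$e$. If $e>0$, every non-definite conclusion is a literal on a predicate
constant or on a pattern occurring in $E$ at depth at least~$e$.
\end{enumerate}
\end{definition}

A calculus with sound groups whose only non-definite premises are literals on
anchors has level~$0$. This covers the generated calculus and its atomic
refinements. It also covers rules that build new expressions, as long as $\prec$
stays well-founded. If the generated rules for connectives are refined in any way
that makes no negated predicate constant a premise, they satisfy (D3) with $e=1$.
Sound analytic rules whose only premise is on the anchor, such as $([\neg])$, may
be added without raising the level.

The condition is stated in terms of abstract branches. A \emph{diagram} $H$ over
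a scope $W$ consists of
\begin{itemize}
\item a non-empty domain;
\item disjoint relations $R^+$ and $R^-$ of the appropriate arity for each $R$
that is a predicate constant or a member of $W$, where $\approx^+$ is the
identity;
\item a partial function for each Skolem symbol of each instance active in~$W$.
\end{itemize}
Under an assignment to the domain variables, a literal on $R$ is \emph{marked} if
its terms have values and their tuple lies in $R^+$ or $R^-$, according to its
sign. The diagram is \emph{saturated} if, for each rule of an active instance and
each assignment under which all premises are marked, all literals of some
denominator are marked.

Let $\I=\I(H)$ interpret each predicate constant and each atom $R\in W$ by $R^+$,
and all other atoms by the empty relation. We call $H$ \emph{correct} if
\begin{enumerate}[(C1)]
\item $R^+\subseteq R^\I$ and $R^-\cap R^\I=\emptyset$ for all $R$;
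\item $\I$ is a $W$-model;
\item $R^+\supseteq R^\I$ whenever the positive kind of $R$ is in $\E$, and $R^-$
includes the complement of $R^\I$ whenever the negative kind of $R$ is in~$\E$.
\end{enumerate}

For a finite scope $W$, a first-order sentence $\Phi_W$ expresses that saturation
implies correctness. Its relation symbols are $R^+$, $R^-$ and $R^\circ$ for
each~$R$, and the graphs of the partial functions. Its hypotheses say that these
form a saturated diagram, that $R^\circ=R^+$ for atoms and predicate constants,
and that $\sigma(\seq E)^\circ$ is defined from the $E_i^\circ$ by~$\phi^\sigma$.
Its conclusion is (C1)--(C3), with $R^\circ$ in place of~$R^\I$. Only finitely
many instances of groups and axioms are involved. So $\Phi_W$ is valid if and
only if every saturated diagram over $W$ is correct.

Let $k\geq1$ bound the number of expression variables in a background axiom. Call
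an expression \emph{shallow} if every subexpression occurring in it at depth
$\ell+1$ is an atom. Call a scope \emph{small} if it equals
$\scope(G_1,\dots,G_m)$ for shallow $G_1,\dots,G_m$ with $0\leq m\leq k$. Up to
renaming of the atoms that are not constants, there are finitely many small
scopes. Let $\Phi_T$ be the conjunction of the sentences $\Phi_W$ for one
representative of each. It can be computed from the specification, the calculus
$T$, $\ell$ and~$\E$.

\begin{theorem}\label{thm:main}
Let $T$ be descending of level $\ell$ with respect to~$\E$. The following are
equivalent.
\begin{enumerate}[\upshape(a)]
\item $T$ is $\E$-complete.
\item Every saturated diagram over a small scope is correct.
\item \textbf{\upshape Exact rule refinement condition:} the first-order sentence
$\Phi_T$ is valid.
\end{enumerate}
In particular, for $\E=\E_0$ the condition is necessary and sufficient for
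constructive completeness, and for every $\E$ it is sufficient.
\end{theorem}

The proof takes a minimal counterexample and cuts its expressions at depth
$\ell+1$. Each removed subexpression is replaced by a fresh atom whose truth
values are all marked. The additional marks can enable rule applications that
were blocked before. Conditions (D1)--(D3) ensure that their conclusions are
already marked, so that the failure at the root survives.

\section{Using the exact condition}\label{sec:using}

Consider the generated calculus for \KmNot\ with the box rule refined to $(\Box)$
and with $([\neg])$ added. It has level~$1$. An unrefined generated rule makes
the marks it acts on true whenever the marks on the arguments are true. So only a
marked literal $\nu([\alpha]\varphi,d)$ needs attention, and in a small scope
$\alpha$ is $a$ or $\neg a$ for an atom~$a$. Suppose $\alpha$ holds of $(d,d')$.
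If $\alpha=a$, then $\nu(a,d,d')$ is marked, and $\nu(\varphi,d')$ is marked
by~$(\Box)$. If $\alpha=\neg a$, then $\nu(a,d,d')$ is not marked, and
$\nu(\varphi,d')$ is marked by~$([\neg])$. The induction in~\cite{TS13} thus
reduces to two cases.

Without $([\neg])$ the condition fails. For atoms $a$ and $b$, the set
\[
\{\nu([\neg a]b,c),\ \neg\nu(a,c,c'),\ \neg\nu(b,c')\}
\]
is unsatisfiable, yet only equality rules apply to it. No expression of height
one witnesses a failure, so the bound $\ell+1$ cannot be lowered for $\ell=1$.

The theorem also gives a syntactic test that extends the atomic one. Call a set
$\Pi$ of sorts \emph{positive} if each connective $\sigma$ with result sort in
$\Pi$ is defined by a disjunction of formulae
$\exists\seq y\,(A_1\wedge\dots\wedge A_n)$, where the $A_j$ are unnegated
literals on predicate constants or on arguments with sorts in~$\Pi$. Each such
disjunct gives a non-branching \emph{introduction rule}
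$A_1,\dots,A_n/\nu(\sigma(\seq p),\seq x)$, which forms a group without an
anchor.

\begin{corollary}\label{cor:positive}
Let $\Pi$ be positive, and let $\E$ extend $\E_0$ by the positive kinds of the
sorts in~$\Pi$. In the generated calculus, move any denominators that consist of
negations of definite literals, and add the introduction rules for~$\Pi$. For
each Skolem term $t$ in a moved literal, add $X_0/t\approx t$ to its group, where
$X_0$ is the original numerator. The resulting calculus is constructively
complete.
\end{corollary}

The rules $X_0/t\approx t$ ensure that moved terms denote elements of~$\I(\B)$.
For $\Pi=\emptyset$ the corollary is atomic rule refinement of the generated
calculus. In general it allows, for example, the rule $(\Box)$ over relations
built by union, intersection, composition and converse. Introduction rules of
this form are known from the calculi for particular dynamic modal logics
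in~\cite{NSH00,Sch06}.

\section{Exact rule refinement and frame conditions}\label{sec:frames}

Constructive completeness refers to one particular model construction. We now
characterise it by ordinary completeness.

A \emph{coherent frame condition} is a function-free sentence
\[
\forall\seq x\,\bigl(C_0\to\exists\seq y\,(C_1\vee\dots\vee C_n)\bigr),
\qquad n\geq0,
\]
where each $C_i$ is a conjunction of unnegated literals on atoms and on old or
new predicate constants. Its atomically refined rule is
$C_0/C_1\mid\dots\mid C_n$, with $\seq y$ Skolemised. For a finite set $\Theta$
of such sentences, $T+\Theta$ denotes $T$ with their rules added as groups
without anchors. It is a calculus for the specification extended by~$\Theta$, in
which the atoms of $\Theta$ count as constants.

Coherent form loses no expressive power, by the following fact, which goes back
to Skolem (see~\cite{DN15}).
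\begin{itemize}
\item[$(*)$] From a function-free first-order sentence $\psi$ one can compute a
finite set $\Theta$ of coherent sentences, with additional predicate symbols,
such that $\Theta\models\psi$ and every model of $\psi$ expands to a model
of~$\Theta$.
\end{itemize}

\begin{theorem}\label{thm:frames}
A calculus $T$ is constructively complete if and only if $T+\Theta$ is complete
for every finite set $\Theta$ of coherent frame conditions. If $T$ is not
constructively complete, some $T+\Theta$ is incomplete on an input with at most
two literals.
\end{theorem}

For a descending calculus, the single sentence $\Phi_T$ therefore settles whether
completeness holds under all coherent frame conditions.

\section{Deciding the condition}\label{sec:deciding}

Call a calculus \emph{two-variable} if all sorts and predicate constants have
arity at most two, the specification uses only two domain variables, and each
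group has one of two forms. Either it has no Skolem symbols and at most two
domain variables per rule, or it is a single rule with one domain variable $x$
and one Skolem term $f(\seq p,x)$, which occurs only in denominators. The calculi
for \KmNot\ above are two-variable.

In the next theorem $\E=\E_0$, and a calculus is given together with its
specification and level. Soundness of the groups and well-foundedness of $\prec$
are assumed, not tested. Both hold by construction for generated calculi and
their refinements.

\begin{theorem}\label{thm:complexity}
Constructive completeness is
\begin{enumerate}[\upshape(i)]
\item $\Sigma^0_1$-complete for descending calculi, and hard already for analytic
calculi of level~$1$;
\item decidable for two-variable descending calculi, and
\textup{\textsf{coNExpTime}}-complete for those that are analytic, have
level~$1$, and have no expression variables in background axioms or in groups
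without anchors;
\item $\Pi^0_2$-complete for calculi obtained by adding one sound rule to an
analytic descending calculus of level~$1$.
\end{enumerate}
\end{theorem}

By (i), no decidable condition can replace the one in Theorem~\ref{thm:main}. By
(iii), no computable first-order sentence characterises constructive completeness
if the hypothesis of the theorem is waived for a single rule.

\section{Concluding remarks}\label{sec:conclusion}

For descending calculi, a refinement can be verified without an induction on
expressions. If the refined calculus is constructively complete, a complete
first-order prover confirms this by proving~$\Phi_T$. In the two-variable case a
failure can be detected as well.

Diagrams are a form of Hintikka sets, or of Sch\"utte's
semi-valuations~\cite{Sch60}. An exact test on the rules of a calculus has a
precedent in the coherence criterion for strong cut elimination in canonical
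sequent calculi~\cite{AZ08}. That criterion concerns rules of a fixed shape,
rather than completeness for a given first-order semantics. Choosing which
literals become premises resembles choosing triggers for quantifier
instantiation, where Lynch and Miner~\cite{LM23} show that saturation under
resolution with a suitable selection function is sufficient for completeness. An
undecidability result related to Theorem~\ref{thm:complexity}(iii) is known for
cut admissibility in deduction modulo~\cite{BK10}.

Some calculi lie outside Theorem~\ref{thm:main}. Non-analytic rules are covered
only at level~$0$. We have not treated sorts interpreted by functions, or side
conditions that restrict a variable to atoms. Nominals can instead be specified
as a unary sort with a background axiom. The hypertableau rules of~\cite{TS13},
for clauses of bounded length, can be represented by treating a clause as one
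connective whose negated arguments come from a sort containing only atoms. An
implementation of the test remains to be done.

\appendix
\section*{Proofs of the results}

We first relate branches to diagrams. If $H$ is a diagram over $W$ and
$U\subseteq W$ is a scope, let $H\res U$ keep the domain of $H$ and forget the
expressions outside $U$ and the instances not active in~$U$. Restriction
preserves saturation. The structures $\I(H\res U)$ and $\I(H)$ agree on $U$ and
on the predicate constants.

For a diagram $H$ with countable domain, name each element $d$ by an individual
constant~$c_d$. Let $N(H)$ be the set of all ground literals marked in~$H$,
including those with Skolem terms.

\begin{lemma}\label{lem:branches}
Let $T$ be any calculus.
\begin{enumerate}[\upshape(i)]
\item If $H$ is a countable saturated diagram over $W$, then every tableau for an
input $(W,N)$ with $N\subseteq N(H)$ has an open branch contained in~$N(H)$.
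\item $T$ is $\E$-complete if and only if every saturated diagram is correct, if
and only if $\Phi_W$ is valid for every finite scope~$W$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The set $N(H)$ has no complementary literals and is closed under the equality
rules. By saturation, every rule application to a subset of $N(H)$ has a
successor contained in~$N(H)$. Following such successors gives an open branch.

(ii) An open branch $\B$ determines a diagram $H(\B)$ on the domain of~$\I(\B)$.
The relations $R^+$ and $R^-$ record the literals of~$\B$. A Skolem function $f$
maps the classes of $\seq t$ to the class of $f(\seq t)$ whenever this term occurs
in~$\B$, and is undefined elsewhere. By the equality rules this is well defined.
By the same rules and induction on terms, a term built over the terms of $\B$
with these functions has a value exactly when it occurs in~$\B$, and a literal is
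marked exactly when it is in~$\B$. Hence $H(\B)$ is saturated and
$\I(H(\B))=\I(\B)$. So $\E$-completeness says that all diagrams $H(\B)$ are
correct, which holds if all saturated diagrams are correct.

A violation of (C1)--(C3) involves finitely many expressions. An incorrect
saturated diagram therefore restricts to one over a finite scope~$W$, and then
$\Phi_W$ is not valid. Finally, suppose $\Phi_W$ is not valid. The
L\"owenheim--Skolem theorem gives a countable incorrect saturated diagram $H$
over~$W$. By (i), $N(H)$ is an open branch for the input $(W,N(H))$. Its diagram
is isomorphic to~$H$, so $T$ is not $\E$-complete. \qed
\end{proof}

\begin{restated}{Theorem~\ref{thm:main}}
For $T$ descending of level $\ell$ with respect to $\E$, the following are
equivalent: \textup{(a)} $T$ is $\E$-complete; \textup{(b)} every saturated
diagram over a small scope is correct; \textup{(c)} $\Phi_T$ is valid.
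\end{restated}

\begin{proof}
Renaming atoms other than constants preserves saturation and correctness, so (b)
and (c) are equivalent. By Lemma~\ref{lem:branches}, (a) implies (b).

Suppose (a) fails. By the lemma there is an incorrect saturated diagram $H$ over
a finite scope~$W$. After restricting $H$, we may assume that $H\res U$ is
correct for every scope $U\subsetneq W$. Put $\I=\I(H)$. We construct an
incorrect saturated diagram over a small scope. Since $W_0$ is small, we may
assume $W\neq W_0$.

\smallskip\noindent\emph{Step 1: cutting the expressions.}
As $H\res W_0$ is correct, (C1) and (C3) hold for predicate constants. So one of
the following holds.
\begin{itemize}
\item[($\alpha$)] (C1) or (C3) fails for some $G_1\in W$. In this case put $m=1$.
\item[($\beta$)] The instance of a background axiom by some $G_1,\dots,G_m\in W$
is false in~$\I$, where $m\leq k$.
\end{itemize}
By minimality, $W=\scope(G_1,\dots,G_m)$. Call $F\in W$ \emph{safe} if
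$\scope(F)\neq W$. Then $H\res\scope(F)$ is correct for every safe~$F$. If
$G_i\notin W_0$, every proper subexpression $F$ of $G_i$ is safe, because
$\scope(F)=W_0\cup\{F'\mid F'\preceq F\}$ does not contain~$G_i$.

If $G_i\in W_0$, put $G_i'=G_i$. Otherwise obtain $G_i'$ by replacing each
subexpression occurrence at depth $\ell+1$ in $G_i$ with its own \emph{fresh}
atom of the same sort, chosen outside~$W$. The scope
$V=\scope(G_1',\dots,G_m')$ is small, since generators in $W_0$ can be omitted.

Let $\eta$ be the substitution that puts the removed subexpressions back. It
fixes $W_0$ pointwise, and $G_i'\eta=G_i$. It preserves $\prec$, because fresh
atoms do not occur in patterns. Hence $V\eta\subseteq W$, and if $\gamma\theta$
is active in $V$ then $\gamma\theta\eta$ is active in~$W$. Define
\[
\Lambda=
\begin{cases}
\{F\in V\mid F\eta\text{ is safe}\}&\text{if }\ell=0,\\
\text{the set of fresh atoms}&\text{if }\ell>0.
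\end{cases}
\]
In both cases $\Lambda$ contains the fresh atoms, and $F\eta$ is safe for all
$F\in\Lambda$. In case ($\alpha$) we have $G_1'\notin\Lambda$, since $G_1$ is not
safe and $G_1'$ is not fresh.

\smallskip\noindent\emph{Step 2: the new marks.}
We define a diagram $H'$ over $V$ on the domain of~$H$. Its Skolem functions are
chosen in Step~4.
\begin{itemize}
\item For $F\in V\setminus\Lambda$, the marks on $F$ are those of $H$ on~$F\eta$.
\item For $F\in\Lambda$, let $F^+=(F\eta)^\I$, and let $F^-$ be its complement.
\item For a predicate constant $P$, keep $P^+$, and let $P^-$ be its complement.
\end{itemize}
Put $\I'=\I(H')$. It agrees with $\I$ on predicate constants. The equation
$F^{\I'}=(F\eta)^\I$ holds for the atoms of $V$ by construction, and hence for
all $F\in V$ by induction. So in case ($\beta$) the instance of the axiom by the
$G_i'$ is false in~$\I'$. In case ($\alpha$), $G_1'$ has the same sort, marks and
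extension as~$G_1$. In either case $H'$ is incorrect.

The \emph{image} of a literal on $F\in V$ is the literal on $F\eta$ with the same
sign and tuple of elements. A literal on a predicate constant is its own image.
We use two facts.
\begin{enumerate}[(F1)]
\item A literal whose image is marked in $H$ is marked in~$H'$.
\item The converse holds for literals on members of $V\setminus\Lambda$ and for
instances of definite literals.
\end{enumerate}
Both are immediate on $V\setminus\Lambda$. On $\Lambda$ and on predicate
constants, $H'$ marks exactly the true literals. There (F1) follows from (C1) for
safe expressions and for $H\res W_0$. Likewise (F2) follows from (C3) or, for an
unnegated literal on a constant, from the definition of~$\I$.

\smallskip\noindent\emph{Step 3: two types of instances.}
Let $\gamma\theta$ be active in~$V$, and let $U\subseteq W$ be the least scope in
which $\gamma\theta\eta$ is active. We claim that $\gamma\theta$ has at least one
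of the following types.
\begin{description}
\item[Type I.] Under $\theta$, every non-definite premise of $\gamma$ becomes a
literal on a member of $V\setminus\Lambda$.
\item[Type II.] $U\neq W$, and under $\theta$ every non-definite conclusion of
$\gamma$ becomes a literal on a predicate constant or on a member of~$\Lambda$.
\end{description}
Condition (D1) gives type~I. Condition (D2) gives type~II with $U=W_0$. Suppose
(D3) holds with anchor $E$ and number~$e$. Put $A=E\theta$, so that
$U=\scope(A\eta)$.

Let $\ell=0$. Then $e=0$, and all non-definite premises are on the anchor. If
$A\notin\Lambda$, we have type~I. If $A\in\Lambda$, then $U\neq W$. Every pattern
$F$ of $\gamma$ satisfies $F\theta\eta\preceq A\eta$, so $F\theta\eta$ is safe and
$F\theta\in\Lambda$. This gives type~II.

Let $\ell>0$. Then $T$ is analytic, so $V$ consists of the constants and the
subexpressions of the~$G_i'$. If $A$ is a constant, then $E$ is the only pattern
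of~$\gamma$ and $A$ is not fresh, which gives type~I. Otherwise fix an occurrence
of $A$, at depth $j$ say, in some $G_i'$ with $G_i\notin W_0$. A subexpression
occurrence in $G_i'$ is a fresh atom exactly when its depth exceeds~$\ell$.
\begin{itemize}
\item If $j+e\leq\ell$, the expressions of the non-definite premises occur in
$G_i'$ at depth at most~$\ell$. This gives type~I.
\item If $j+e>\ell$, then $j\geq1$. So $A\eta$ is a proper subexpression of $G_i$,
and $U\neq W$. The expressions of the non-definite conclusions occur in $G_i'$ at
depth at least $j+e$, by (D3) if $e>0$ and by analyticity if $e=0$. They are
therefore fresh atoms, which gives type~II.
\end{itemize}

\smallskip\noindent\emph{Step 4: saturation.}
Different instances have different Skolem functions, so we may treat each
instance separately.

If $\gamma\theta$ has type~I, give it the partial functions that
$\gamma\theta\eta$ has in~$H$. Suppose the premises of one of its rules are
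marked in $H'$ under some assignment. By (F2) their images are marked in~$H$.
Since $H$ is saturated, the image of some denominator is marked in~$H$. By (F1)
that denominator is marked in~$H'$.

Otherwise $\gamma\theta$ has type~II. Then $H\res U$ is correct, so $\I$ is a
$U$-model. By soundness there are total functions that make the rules of
$\gamma\theta\eta$ true in~$\I$. Give these functions to $\gamma\theta$. Its
rules are then true in~$\I'$.

Suppose the premises of one of these rules are marked in $H'$ under some
assignment. They are true in~$\I'$: on $\Lambda$ and on predicate constants by
construction, and elsewhere by (C1) for $H\res U$. Hence some denominator is true
in~$\I'$. Its non-definite literals are on $\Lambda$ or on predicate constants,
so they are marked in~$H'$. The images of its definite literals are marked
in~$H$, by (C3) for $H\res U$ or by the definition of~$\I$. By (F1) these
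literals too are marked in~$H'$.

Thus $H'$ is an incorrect saturated diagram over the small scope~$V$, and (b)
fails. \qed
\end{proof}

\begin{restated}{Corollary~\ref{cor:positive}}
For a positive set $\Pi$ of sorts, the refined calculus with the introduction
rules and the rules $X_0/t\approx t$ is constructively complete.
\end{restated}

\begin{proof}
All groups are sound. Those generated from connectives satisfy (D3) with $e=0$,
and the others satisfy (D1). So the calculus has level~$0$ with respect to~$\E$.
By Theorem~\ref{thm:main} it suffices to show that a saturated diagram over a
small scope is correct. In such a scope all arguments of connectives are atoms.

Conditions (C1) and (C3) hold for atoms and predicate constants, since $\E$
contains only positive kinds. Suppose $\sigma(\seq a)$ has its sort in $\Pi$ and
holds of~$\seq d$. Then the literals $A_j$ of some disjunct of its definition are
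true under some assignment, and so they are marked. By the introduction rule,
$\nu(\sigma(\seq a),\seq d)$ is marked. This proves (C3) throughout the scope.

Extend the Skolem functions arbitrarily to total functions. Consider an active
instance of a generated rule, before refinement, and an assignment under which
its numerator is marked. Assume (C1) for the expressions in its denominators. We
claim that some denominator is true. If no moved denominator is true, each of
them contains a false literal~$\neg\xi$. The terms of $\xi$ have values in the
diagram, by the rules $X_0/t\approx t$. As $\xi$ is true and definite, it is
marked. So all premises of one of the refined rules are marked. Hence one of the
remaining denominators is marked, and therefore true.

The claim shows that the Skolemised matrix of the rule holds for all values of
its universal variables, and hence so does the formula from which it was
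generated. Applied to the rules for connectives, whose arguments are atoms, this
gives (C1) throughout the scope. Applied next to the background rules, it
gives~(C2). \qed
\end{proof}

From now on $\E=\E_0$, so (C3) always holds.

\begin{lemma}\label{lem:coherent}
Let the scope of a diagram $H$ contain the atoms of a coherent frame
condition~$\xi$. The Skolem functions of the rule for $\xi$ can be chosen so that
$H$ is saturated for this rule if and only if $\I(H)\models\xi$.
\end{lemma}

\begin{proof}
An unnegated literal on an atom or predicate constant is marked at a tuple
exactly when it is true there. So saturation supplies witnesses for~$\xi$, and
any choice of witnesses gives functions for which the rule is saturated. \qed
\end{proof}

\begin{restated}{Theorem~\ref{thm:frames}}
$T$ is constructively complete if and only if every $T+\Theta$ is complete.
Otherwise some $T+\Theta$ is incomplete on an input with at most two literals.
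\end{restated}

\begin{proof}
Let $T$ be constructively complete, and let $H$ be saturated for $T+\Theta$.
Forgetting the new symbols gives a saturated diagram for~$T$, which is correct by
Lemma~\ref{lem:branches}. Marks on the new predicate constants are true, and
$\I(H)\models\Theta$ by Lemma~\ref{lem:coherent}. So $H$ is correct. Hence
$T+\Theta$ is constructively complete, and therefore complete.

If $T$ is not constructively complete, take a countable incorrect saturated
diagram $H$ over a finite scope~$W$. For a formula $\chi$ over~$W$, let $\chi^*$
be the result of unfolding all connective definitions. It mentions only predicate
constants and atoms of~$W$. There are two cases.
\begin{itemize}
\item A marked literal $\lambda(\seq d)$ is false. Take a new predicate constant
$Q$, interpreted as $\{\seq d\}$, and let $\seq c$ name~$\seq d$. Put
$\psi=\forall\seq x\,(Q(\seq x)\to\neg\lambda^*(\seq x))$ and
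$N=\{\lambda(\seq c),Q(\seq c)\}$.
\item An instance $\chi$ of a background axiom over $W$ is false. Put
$\psi=\neg\chi^*$ and $N=\{c_d\approx c_d\}$ for any element~$d$.
\end{itemize}
In both cases $\I(H)$ satisfies $\psi$, and $N$ is satisfiable in no $W$-model
of~$\psi$. Let $\Theta$ be obtained from $\psi$ by~$(*)$, and expand $\I(H)$ to a
model of~$\Theta$. Mark the true unnegated literals on the new predicate
constants. By Lemma~\ref{lem:coherent}, $H$ extends to a saturated diagram for
$T+\Theta$ in which $N$ is marked. By Lemma~\ref{lem:branches}(i), every tableau
for the unsatisfiable input $(W,N)$ has an open branch. \qed
\end{proof}

\begin{restated}{Theorem~\ref{thm:complexity}}
Constructive completeness is \textup{(i)} $\Sigma^0_1$-complete for descending
calculi; \textup{(ii)} decidable for two-variable descending calculi, and
\textup{\textsf{coNExpTime}}-complete under the stated restrictions;
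\textup{(iii)} $\Pi^0_2$-complete when one sound rule is added to an analytic
descending calculus of level~$1$.
\end{restated}

\begin{proof}
\emph{Upper bounds.} The bound in (i) follows from Theorem~\ref{thm:main}, and
that in (iii) from Lemma~\ref{lem:branches}(ii).

For (ii), note that correctness does not mention Skolem functions. Consider a
single rule with domain variable $x$ and Skolem term $f(\seq p,x)$. It is
saturated for some choice of $f$ exactly when
\[
\forall x\,\Bigl(\bigwedge X_0\to\exists y\bigvee_{i\geq1}\bigwedge X_i\Bigr)
\]
holds, where $y$ replaces the Skolem term and literals are read as marks. So the
graphs of the Skolem functions can be eliminated from $\Phi_W$ without affecting
validity. The result is a two-variable sentence with equality, and satisfiability
of such sentences is \textsf{NExpTime}-complete~\cite{GKV97}. This gives
decidability.

Under the further restrictions we can take $k=1$, and a small scope $W$ has
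polynomial size. An anchored group has at most $|W|$ active instances. Every
other group, and every background axiom, has at most one instance. So the
sentence for $W$ has polynomial size. Failure is recognised in \textsf{NExpTime}
by guessing $W$ and testing the negation of this sentence for satisfiability.

\smallskip\noindent\emph{A family of calculi.}
Take two unary sorts, a connective $\Diamond$ from the first sort to itself, and
a connective $\sharp$ from the first sort to the second. Define
\begin{align*}
\nu(\Diamond p,x)&\leftrightarrow
 \pr{Src}(x)\vee\exists y\,(\pr{Step}(y,x)\wedge\nu(p,y)),\\
\nu(\sharp p,x)&\leftrightarrow\neg(\pr{Tgt}(x)\wedge\nu(p,x)).
\end{align*}
Let the background theory be a finite set $\Theta$ of coherent sentences on
predicate constants. Let $T_\Theta^-$ consist of the rules for $\Theta$ and the
following five rules, each a group with anchor $\Diamond p$ or~$\sharp p$.
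\begin{gather*}
\frac{\nu(\Diamond p,x)}
     {\pr{Src}(x)\mid\pr{Step}(f(p,x),x),\ \nu(p,f(p,x))}\\[1ex]
\frac{\neg\nu(\Diamond p,x)}{\neg\pr{Src}(x)}\qquad
\frac{\neg\nu(\Diamond p,x)\quad\pr{Step}(y,x)}{\neg\nu(p,y)}\\[1ex]
\frac{\neg\nu(\sharp p,x)}{\pr{Tgt}(x),\ \nu(p,x)}\qquad
(\sharp)\ \frac{\nu(\sharp p,x)\quad\pr{Tgt}(x)\quad\nu(p,x)}{\bot}
\end{gather*}
This calculus is analytic and descending of level~$1$. Let $T_\Theta$ extend it
by the sound rule
\[
(\uparrow)\ \frac{\nu(p,y)\quad\pr{Step}(y,x)}{\nu(\Diamond p,x)}.
\]
A \emph{path of length $n\geq0$} in a structure is a sequence $d_0,\dots,d_n$
with $\pr{Src}(d_0)$, $\pr{Step}(d_i,d_{i+1})$ for $i<n$, and $\pr{Tgt}(d_n)$.

\smallskip\noindent\emph{Claim 1. If some model of $\Theta$ has a path, then
neither calculus is constructively complete.}
Let the path be $d_0,\dots,d_n$, and put $E=\Diamond^{n+1}a$ for an atom~$a$.
Over $\scope(\sharp E)$, mark $\nu(\sharp E,d_n)$ and the true unnegated literals
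on predicate constants, and nothing else. Each of the six displayed rules always
has an unmarked premise. By Lemma~\ref{lem:coherent} we obtain a saturated
diagram. By induction, $\Diamond^{i+1}a$ holds of~$d_i$. So the marked literal
$\nu(\sharp E,d_n)$ is false.

\smallskip\noindent\emph{Claim 2. If no model of $\Theta$ has a path, then
$T_\Theta$ is constructively complete.}
Let $H$ be saturated. By Lemma~\ref{lem:coherent}, $\I(H)\models\Theta$. By the
first four rules and induction on expressions, all marked literals are true,
except possibly those of the form $\nu(\sharp E,d)$. Suppose such a literal is
marked and false. Then $\pr{Tgt}(d)$ and $\nu(E,d)$ are true, and by $(\sharp)$
the latter is unmarked.

We show by induction on $E$ that, whenever $\nu(E,d)$ is true and unmarked, $d$
is reachable by $\pr{Step}$ from an element of $\pr{Src}$. Such an $E$ is not an
atom, so $E=\Diamond F$. If $\pr{Src}(d)$ holds, we are done. Otherwise
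$\pr{Step}(d',d)$ and $\nu(F,d')$ are true for some~$d'$. By $(\uparrow)$, the
literal $\nu(F,d')$ is unmarked, and the induction hypothesis applies. Thus
$\I(H)$ has a path, a contradiction.

\smallskip\noindent\emph{Lower bounds in \textup{(i)} and \textup{(ii)}.}
Suppose $\Theta$ does not mention $\pr{Src}$, $\pr{Step}$ or $\pr{Tgt}$. If
$\Theta$ has a model, it has one with a path of length~$0$, and Claim~1 applies.
If it has none, then by Lemma~\ref{lem:coherent} there is no saturated diagram.
So $T_\Theta^-$ is constructively complete exactly when $\Theta$ is
unsatisfiable. By~$(*)$, this problem is $\Sigma^0_1$-hard.

A two-variable sentence can be transformed in polynomial time into an
equisatisfiable set of two-variable clauses and sentences
$\forall x\exists y\,R(x,y)$, with predicates of arity at most two. To do so,
take its Scott normal form (see~\cite{GKV97}) and name the quantifier-free
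subformulae by new binary predicates. The resulting set $\Theta$ is coherent, and
$T_\Theta^-$ meets the restrictions in (ii). This gives
\textsf{coNExpTime}-hardness.

\smallskip\noindent\emph{Lower bound in \textup{(iii)}.}
Whether a register machine $M$ halts on all inputs is
$\Pi^0_2$-complete~\cite{Rog67}. Let $M$ start in state $0$, with its input in
the first register and zero in the others. For each state $i$, take a predicate
$Q_i$ with one argument per register. Let $\Theta_M$ contain
$\exists u\,\pr{Zero}(u)$, $\forall u\exists v\,\pr{Next}(u,v)$, and the
universal closures of
\begin{gather*}
\pr{Src}(x)\wedge\pr{Zero}(u)\to\pr{Len}(x,u),\\
\pr{Len}(x,u)\wedge\pr{Step}(x,y)\wedge\pr{Next}(u,v)\to\pr{Len}(y,v),\\
\pr{Len}(x,u)\wedge\pr{Tgt}(x)\wedge\pr{Zero}(v)\to Q_0(u,v,\dots,v).
\end{gather*}
For an increment from state $i$ to state $j$, add
\[
Q_i(\dots u\dots)\wedge\pr{Next}(u,v)\to Q_j(\dots v\dots).
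\]
For a test in state $i$ that goes to $j$ on zero, and otherwise decrements and
goes to~$j'$, add
\begin{gather*}
Q_i(\dots u\dots)\wedge\pr{Zero}(u)\to Q_j(\dots u\dots),\\
Q_i(\dots v\dots)\wedge\pr{Next}(u,v)\to Q_{j'}(\dots u\dots).
\end{gather*}
For the halting state $h$, add $Q_h(\seq u)\to\bot$.

Suppose a model of $\Theta_M$ has a path of length~$n$. Choose elements
$u_0,u_1,\dots$ with $\pr{Zero}(u_0)$ and $\pr{Next}(u_i,u_{i+1})$. Then
$Q_0(u_n,u_0,\dots,u_0)$ holds. By induction along the run of $M$ on~$n$, the
formula $Q_i(u_{n_1},\dots,u_{n_r})$ holds for each configuration
$(i,n_1,\dots,n_r)$ of that run. So $M$ does not halt on~$n$.

Conversely, suppose $M$ does not halt on~$n$. On the natural numbers, interpret
$\pr{Src}$ and $\pr{Zero}$ by $\{0\}$, $\pr{Step}$ and $\pr{Next}$ by the
successor relation, $\pr{Len}$ by the identity, and $\pr{Tgt}$ by~$\{n\}$.
Interpret the $Q_i$ by the configurations of the run. This is a model of
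$\Theta_M$ with a path.

By Claims~1 and~2, $T_{\Theta_M}$ is constructively complete if and only if $M$
halts on all inputs. \qed
\end{proof}

\end{document}
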